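\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gn}{\,|\,}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}

\title{A Short Proof of the Mixing Bound\\ for Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kontorovich
(2006): the $\eta$-mixing coefficients of a hidden Markov process with
countable state spaces are bounded by products of the contraction
coefficients of the underlying chain. The proof follows the probability
of a single future event backwards in time. One classical estimate,
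proved on the spot in one line, then replaces both the expansion over
hidden paths and the appeal to the Markov contraction lemma.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Concentration inequalities for dependent random variables are often
expressed through the influence of the past of a process on its
future~\cite{kontram08,marton96,samson00}. Let $X=(X_1,\ldots,X_n)$ have
coordinates in a countable set $\X$, and write $X_i^j=(X_i,\ldots,X_j)$.
For $1\le i<j\le n$, the {\bf $\eta$-mixing coefficient} is
\begin{equation}
\label{eq:eta}
\bar\eta_{ij}=\sup_{x,x'}
\TV{\calL(X_j^n\gn X_1^i=x)-\calL(X_j^n\gn X_1^i=x')}.
\end{equation}
Here $\calL$ denotes a law, and $x,x'\in\X^i$ range over the pasts of
positive probability that agree in their first $i-1$ coordinates.

Kontorovich and Ramanan~\cite{kontram08} proved that every
$f:\X^n\to\mathbb{R}$ that is $1$-Lipschitz for the normalized Hamming
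metric satisfies, for $t>0$,
\begin{equation}
\label{eq:conc}
\p\{|f(X)-\E f(X)|>t\}\le
2\exp\left(-\frac{nt^2}{2\Vert\Delta\Vert_\infty^2}\right),
\qquad
\Vert\Delta\Vert_\infty=\max_i\Bigl(1+\sum_{j>i}\bar\eta_{ij}\Bigr).
\end{equation}
The same coefficients govern Samson's earlier inequality for convex
Lipschitz functions on $[0,1]^n$~\cite{samson00}.

For a Markov chain with contraction coefficients $\theta_k$, one has
\begin{equation}
\label{eq:bound}
\bar\eta_{ij}\le\theta_i\theta_{i+1}\cdots\theta_{j-1};
\end{equation}
Samson argued by coupling, and Kontorovich and Ramanan by matrix algebra.
Kontorovich~\cite[Theorem 2.1]{kont06} showed that \eqref{eq:bound}
remains true for a hidden Markov process, with the $\theta_k$ of the
underlying chain. His proof expands \eqref{eq:eta} over hidden paths,
reduces the sums to a matrix product, and quotes the Markov contraction
lemma. The published version~\cite[Theorem 7.1]{kontram08} rests on the
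same lemma, and the applications in~\cite{kontbrock08,kontweiss12} quote
the theorem. Paulin~\cite{paulin15} reaches concentration for hidden
Markov processes without estimating their $\bar\eta_{ij}$, by applying a
coupling inequality to the chain of hidden and observed pairs.

In this paper we prove Kontorovich's theorem directly from the
definitions. We regard the probability of an event concerning $X_j^n$ as
a function of the hidden state at time $k$. At $k=j$ its values lie in
$[0,1]$, and the step back from $k+1$ to $k$ multiplies the length of the
enclosing interval by at most $\theta_k$. Conditioning on $X_1^i$ only
averages the values at $k=i$.

Both ideas in this argument are old. The shrinking of the range of a
function under a Markov kernel goes back to Markov~\cite{markov06} and
Dobrushin~\cite{dobrushin56}; see~\cite{seneta96} for the history
and~\cite{sethvar05} for its use with inhomogeneous chains. It is the
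dual form of the contraction lemma~\cite{gaubertqu15}. That observations
inherit mixing from the hidden process is known for other mixing
coefficients~\cite{genon00}; see also the data processing inequalities
in~\cite{ahsen12}. Our contribution is the simplification obtained by
proving \eqref{eq:bound} in this backward form. No cited result is used
in the proof, and \S\ref{sec:discussion} lists the steps it saves.

\section{Bounding $\bar\eta_{ij}$ by backward induction}

\subsection{Definition of the process}
\label{sec:def}

Let $\hat\X$ and $\X$ be countable sets of hidden and observed states.
We are given an initial law $p_0$ on $\hat\X$, transition kernels
$p_1,\ldots,p_{n-1}$ on $\hat\X$, and emission kernels $q_1,\ldots,q_n$
from $\hat\X$ to $\X$. The pair $(\hat X,X)$ has the law
\begin{equation}
\label{eq:law}
\p\{\hat X=\hat x,\,X=x\}=
p_0(\hat x_1)\,q_1(x_1\gn\hat x_1)
\prod_{m=2}^{n}p_{m-1}(\hat x_m\gn\hat x_{m-1})\,q_m(x_m\gn\hat x_m).
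\end{equation}
We call $X$ a {\bf hidden Markov process} and $\hat X$ its
{\bf underlying chain}.

Let $\p_{k,s}$ be the law of the same process started at time $k$ in the
hidden state $s$. It gives a pair $(\hat x_k^n,x_k^n)$ with
$\hat x_k=s$ the mass
\begin{equation}
\label{eq:restart}
q_k(x_k\gn s)
\prod_{m=k+1}^{n}p_{m-1}(\hat x_m\gn\hat x_{m-1})\,q_m(x_m\gn\hat x_m).
\end{equation}
For $k<n$ and an event $F$ determined by $X_{k+1}^n$, the Markov property
reads
\begin{align}
\p_{k,s}(F)&=\sum_{t\in\hat\X}p_k(t\gn s)\,\p_{k+1,t}(F),
\label{eq:step}\\
\p(F\gn\hat X_1^k,X_1^k)&=\p_{k,\hat X_k}(F).
\label{eq:markov}
\end{align}
Indeed, summing \eqref{eq:restart} over $x_k$ leaves the product over
$m>k$, and splitting according to $\hat x_{k+1}=t$ gives
\eqref{eq:step}. The same product is left when \eqref{eq:law} is
conditioned on the first $k$ pairs, which gives \eqref{eq:markov}.

\subsection{Statement of result}

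\begin{thm}[Kontorovich~\cite{kont06}]
\label{thm:main}
Let $X$ be a hidden Markov process with countable state spaces, and let
\[
\theta_k=\sup_{s,s'\in\hat\X}\TV{p_k(\cdot\gn s)-p_k(\cdot\gn s')}
\]
be the {\bf contraction coefficients} of its underlying chain. For
$1\le i<j\le n$ and any two pasts $x,x'\in\X^i$ of positive probability,
\begin{equation}
\label{eq:main}
\TV{\calL(X_j^n\gn X_1^i=x)-\calL(X_j^n\gn X_1^i=x')}
\le\theta_i\theta_{i+1}\cdots\theta_{j-1}.
\end{equation}
In particular, $\bar\eta_{ij}\le\theta_i\theta_{i+1}\cdots\theta_{j-1}$.
\end{thm}

\begin{rem}
\label{rem:general}
The last assertion is the one stated in~\cite{kont06}, where an extension
to continuous state spaces is also mentioned. Our proof covers standard
Borel state spaces, for a suitable version of the conditional laws; see
the end of \S\ref{sec:proof}.
\end{rem}

If $\theta_k\le\theta<1$ for all $k$, the theorem gives
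$\Vert\Delta\Vert_\infty\le1/(1-\theta)$. The tail probability in
\eqref{eq:conc} is then at most $2\exp(-n(1-\theta)^2t^2/2)$, whatever the
emission kernels are.

\subsection{Notational conventions}

For probability measures $\alpha,\beta$ on a countable set, the
{\bf total variation} distance is
\[
\TV{\alpha-\beta}=\tfrac12\sum_z|\alpha(z)-\beta(z)|
=\sup_A\,\bigl(\alpha(A)-\beta(A)\bigr),
\]
the supremum being attained at $A=\{z:\alpha(z)>\beta(z)\}$. Only the
second expression is used below. For a real function $g$ on $\hat\X$, we
write $p_k(g>u\gn s)$ for the mass that $p_k(\cdot\gn s)$ gives to
$\{t:g(t)>u\}$.

\subsection{Proof of main result}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A\subseteq\X^{n-j+1}$ and put $g_k(s)=\p_{k,s}\{X_j^n\in A\}$ for
$i\le k\le j$. If $k<j$ and $g_{k+1}$ takes its values in $[a,b]$, then
$g_{k+1}=a+\int_a^b\mathbf 1_{\{g_{k+1}>u\}}\,du$, so \eqref{eq:step}
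gives, for all $s,s'$,
\begin{equation}
\label{eq:shrink}
g_k(s)-g_k(s')
=\int_a^b\bigl[p_k(g_{k+1}>u\gn s)-p_k(g_{k+1}>u\gn s')\bigr]\,du
\le\theta_k\,(b-a).
\end{equation}
Since $g_j$ takes its values in $[0,1]$, backward induction shows that
$g_i$ takes its values in a closed interval of length
$\theta_i\cdots\theta_{j-1}$. By \eqref{eq:markov},
\begin{equation}
\label{eq:average}
\p\{X_j^n\in A\gn X_1^i=x\}=\E\bigl[g_i(\hat X_i)\gn X_1^i=x\bigr]
\end{equation}
is an average of these values, so it lies in that same interval for every
$x$. As $A$ was arbitrary, \eqref{eq:main} follows.
\end{proof}

For Remark~\ref{rem:general}, take $A$ measurable and read sums as
integrals. Each $g_k$ is measurable, and \eqref{eq:shrink} is unchanged.
Let $\pi(\cdot\gn x)$ be a regular conditional law of $\hat X_i$ given
$X_1^i=x$. By \eqref{eq:markov},
$\int\p_{i,s}\{X_j^n\in\cdot\,\}\,\pi(ds\gn x)$ is a version of
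$\calL(X_j^n\gn X_1^i=x)$. Its value at $A$ is an average of $g_i$, so
this version satisfies \eqref{eq:main} for all $x,x'$.

\section{Discussion}
\label{sec:discussion}

The proof in~\cite{kont06} runs forwards in time. Even when its sums are
compressed into the language of kernels, it has three parts. It
identifies the difference of the two posterior laws of $\hat X_i$, a
signed measure of mass zero and norm at most one. It carries this measure
to time $j$ by the contraction lemma, which is proved separately.
Finally, it passes from $\hat X_j$ to $X_j^n$ by a data processing
inequality.

Going backwards simplifies each part. The posterior laws are never
computed or compared, because any average of $g_i$ stays in the interval.
Data processing is replaced by the fact that $g_j$ is a probability. The
contraction lemma has to handle an arbitrary pair of input laws, whereas
\eqref{eq:shrink} compares two single states, and its one inequality is
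the definition of $\theta_k$. A proof by coupling, for its part, needs a
maximal coupling at each step, a joint construction of the two processes
and their emissions, and a check of the marginals. None of these appears
here.

Some contraction estimate must remain in any self-contained proof,
because the theorem implies the contraction lemma. To see this, let
$\xi\ne\xi'$ be laws and $p$ a kernel on $\hat\X$. Take $n=3$ and
$X=\hat X$, with $p_0$ uniform on two states $s,s'$. Put
$p_1(\cdot\gn s)=\xi$, put $p_1(\cdot\gn t)=\xi'$ for $t\ne s$, and let
$p_2=p$. Then $\bar\eta_{13}\le\theta_1\theta_2$ says that
\[
\TV{\xi p-\xi'p}\le\theta_2\TV{\xi-\xi'},
\qquad\text{where }\xi p=\sum_t\xi(t)\,p(\cdot\gn t),
\]
and this is the lemma. The proof above adds only the averaging identity
\eqref{eq:average} to the estimate it would use for this special case.

\end{document}
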